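# The Optimal Time for Learning a Gaussian Environment in Hybrid Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many hybrid quantum systems the spins can be controlled, while the bosons form a continuum that can be neither driven nor measured. We determine how long it takes to learn such an environment. For any two stationary Gaussian environments with bounded Lipschitz correlation functions, we define a time $T_*$ through a convex problem on one-particle operators. Every adaptive quantum protocol needs total evolution time $\Omega(T_*)$ to tell them apart, and $T_*\,\mathrm{polylog}(T_*)$ suffices. We assume nothing about temperature, weak coupling, spectral gaps or memory time. As an application, we show that spectrum learning has three different optimal costs, up to logarithms: $\epsilon^{-1}$ for the coupling strength, $\epsilon^{-3/2}$ for the temperature, and $\epsilon^{-2}$ for the fine structure of the spectral density.

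---

*Introduction—.* Zhang, Lin, Narang and Luo [1] extended Heisenberg-limited Hamiltonian learning [2] to spin-boson systems and applied it to the spectral density of a bath. They replace the bath by finitely many modes, each of which can be rotated and measured. Phonon and radiation baths rarely allow this. Their work therefore raises a basic question: what is the best possible learning time when the bosons are hidden, continuous and possibly warm?

For Markovian dynamics, precision limits are well understood. A small semidefinite program decides between the Heisenberg and standard quantum limits, and its dual yields an optimal protocol [3,4]; see [5] for discrimination. With memory, the exact program grows exponentially with the number of time steps [6], and the available bounds for long processes are not tight in general [7,8]. Ref. [7] names continuous time and discrimination as open directions. For Gaussian environments, the perturbation bounds of [9–11] depend only on the difference of two correlation functions, so they cannot see whether the bath's own noise hides that difference. Other works give protocols or limits for classical noise, restricted controls or particular parameters [12–15].

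Here we determine the discrimination time for every pair of stationary Gaussian environments, up to polylogarithmic factors. The lower bound allows arbitrary control, error correction and quantum memory. To our knowledge, no matching bounds of this generality were known for environments with memory.

*Learning a hidden environment—.* Consider

$$H=H_{\rm spin}+H_{\rm boson}+\sum_{a=1}^m E_a\otimes B_a .\tag{1}$$

Here $H_{\rm spin}$ is known, the $E_a$ are distinct nonidentity Pauli strings, and the $B_a$ are linear in free bosonic fields. The bosons start in a centered stationary Gaussian state, so their effect is fixed by $C_{ab}(\tau-\tau')=\langle B_a(\tau)B_b(\tau')\rangle$. We assume that these functions are bounded and Lipschitz, and choose the time unit so that both constants are at most $1$. Discrete modes, continua and classical Gaussian noise are all included.

A *protocol* is a finite sequence of runs. Each run starts with a fresh environment, and its duration is chosen beforehand from earlier outcomes. Arbitrary instantaneous operations may act on the spins and on a finite quantum memory, which persists between runs. The cost is the worst-case sum of the durations.

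Given environments $C^0\ne C^1$, regard $C=(C^0+C^1)/2$ and $\Delta=C^1-C^0$ as integral operators on $L^2([0,t];\mathbb C^m)$. Let $A_+$ be the causal part of $A$, whose kernel is restricted to $\tau>\tau'$. Bars and $\mathrm{Re}$ act on kernels. We write $\|\cdot\|,\|\cdot\|_2,\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. With $L=(C+1/T)^{1/2}$, define

$$d(t,T)=\inf\Big\{\sqrt T\,\|M\|+\frac{T}{\sqrt t}\,\|M'\|_2+\sqrt{\frac Tt}\,\|\mu\|_2\Big\},\tag{2}$$

where the infimum is over all decompositions

$$\Delta_+=LM+\bar LM'+(\mathrm{Re}\,L\mu L^{\mathsf T})_+,\qquad \mu=\mu^{\mathsf T}.\tag{3}$$

Finally, put

$$\mathcal D(T)=\sup_{0<t\le T}d(t,T),\qquad T_*=\inf\{T:\mathcal D(T)\ge1\}.$$

**Theorem 1.** *For any two such environments:*

1. *The two outputs of any protocol of cost $T$ have trace distance at most $25m\sqrt{T/T_*}$.*
2. *Some protocol identifies the environment with error probability at most $\delta\le1/3$ at cost at most $KT_*\log^K(2+T_*)\log(1/\delta)$, where $K$ depends only on $m$.*

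Writing $\tilde\Theta$ for equality up to polylogarithmic factors, we obtain optimal estimation rates.

**Corollary 2.** *Let environments be indexed by $\vartheta$ in a compact convex subset of $\mathbb R^k$ with more than one point. Suppose that $T_*(\vartheta,\vartheta')=\tilde\Theta(|\vartheta-\vartheta'|^{-\gamma})$ uniformly, with $\gamma>0$. Then the optimal cost of estimating $\vartheta$ with root-mean-square error $\epsilon$ is $\tilde\Theta(\epsilon^{-\gamma})$.*

We outline the two halves of the argument next. Complete proofs are in the Supplementary Material.

*Bounding all protocols—.* An experiment of length $T$ barely notices white noise of strength well below $1/T$. It also barely notices a small change in the initial state of the bosons. The three terms of (3) exploit these facts. The first is hidden by the bath's noise together with the white noise. The second is hidden by a slight thermal excitation, and the third is produced by a slight squeezing.

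We use this to factor the influence functional [16] of $C+s\Delta$ for *complex* $s$. The output of every protocol turns out to be bounded on a disk of radius of order $1/\mathcal D$. The Schwarz lemma then gives part 1.

*Constructing an optimal protocol—.* For a kernel $w$, let $Y$ be the real symmetric kernel that equals $\mathrm{Re}\,w$ on $\tau\ge\tau'$. Write $\langle w,A\rangle=\mathrm{Tr}\,w^\dagger A$. Pairing $w$ with (3) shows that $d(t,T)\ge\mathrm{Re}\langle w,\Delta_+\rangle$ whenever

$$\|L^\dagger w\|_1\le\sqrt T,\qquad \|L^{\mathsf T}w\|_2\le T/\sqrt t,\qquad \|L^{\mathsf T}YL\|_2\le2\sqrt{T/t}.\tag{4}$$

As in the Markovian theory [4], we build the protocol from a dual solution. The solution $w$ specifies two Gaussian probes, simulated in the memory, that leave the bath in nearly the same state. Either the first probe already senses $\Delta$, or $\Delta$ shifts the relative phase of the two. The analytic bound from part 1 converts this infinitesimal sensitivity into a finite signal.

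*Spectrum learning—.* Take $m=1$ and a thermal bath,

$$C(\tau)=\int_0^{\omega_c}J(\omega)\big[(1+n_\beta)e^{-i\omega\tau}+n_\beta e^{i\omega\tau}\big]d\omega,\qquad n_\beta=\frac1{e^{\beta\omega}-1}.$$

Assume $0<\beta<\infty$, $J\neq0$ and $J(\omega)/\omega$ bounded. This covers the density $\eta\omega/[(\omega^2-\Omega^2)^2+\gamma^2\omega^2]$, with its cutoff, used in [1]. Let $\varphi\ne0$ be a smooth real function supported in a compact interval on which $J$ is bounded below by a positive constant. Fix $0<b\le1$.

**Theorem 3.** *The optimal costs of detecting the following changes, as $\epsilon\to0$, are as listed. The constants depend on $J,\beta,\varphi,b$.*

| Quantity | Change | Optimal cost | Dual solution |
|---|---|---|---|
| Coupling strength | $J\to(1+\epsilon)J$ | $\tilde\Theta(\epsilon^{-1})$ | drive above the cutoff |
| Temperature | $\beta\to(1+\epsilon)\beta$ | $\tilde\Theta(\epsilon^{-3/2})$ | runs of length $\sqrt\epsilon$ |
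| Fine structure | $J\to J+\epsilon\varphi(\omega)\cos(\omega\epsilon^{-b})$ | $\tilde\Theta(\epsilon^{-2})$ | drive inside the band |

By Corollary 2, the first two rows are also optimal estimation costs. The Heisenberg limit thus survives for the coupling strength without any access to the bosons. The third row rules it out for the function $J$ itself, even if any fixed number of derivatives of the perturbation is bounded. The temperature obeys neither standard scaling. Its protocol uses a quadratic function of the field; noncommuting pulses serve a related purpose for deterministic signals in [17].

*Discussion—.* Theorem 1 replaces an optimization over all quantum strategies with a one-particle problem. Any decomposition (3) proves an impossibility result, and any $w$ satisfying (4) certifies that a protocol exists.

Only evolution time is counted. We do not bound the number of gates or treat preparation and measurement errors. Fresh environments are free in this model, and the protocol attaining the exponent $3/2$ relies on that. The power of the logarithm and the dependence on $m$ are not optimized. Reconstructing an entire function may also cost more than its hardest pairwise test, and Corollary 2 does not cover that problem.

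---

# Supplementary Material

In Secs. I–IV, $c$, $K$ and implicit constants depend only on $m$ and may change from line to line. We use two elementary facts about (2).

* **Absorption.** Any term $Z$ in a decomposition can be absorbed into $LM$ at a cost of at most $T\|Z\|$. In particular, $d(t,T)\le T\|\Delta_+\|\le2mtT$.
* **Monotonicity.** Increasing $T$ multiplies $L$ on the right by a contraction. Hence $\mathcal D(T)/\sqrt T$ is nondecreasing.

## I. THE PULSED MODEL

In Secs. I and III, $C\ge0$ is an $n\times n$ matrix, and $A_+$ is the lower triangular part of $A$ with its diagonal halved. A factorization $C=LL^\dagger$ gives fields $\Phi=La+\bar La^\dagger$ with vacuum covariance $\langle\Phi_j\Phi_k\rangle=C_{jk}$.

A pulsed protocol applies $e^{-iX_j\otimes\Phi_j}$ for $j=1,\dots,n$. The $X_j$ are Hermitian operators of the apparatus, with intermediate gates absorbed into them. Call the protocol *bounded* if each $X_j$ has finite spectrum in $[-1,1]$.

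Let $P_x=P_n(x_n)\cdots P_1(x_1)$ be the product of spectral projections of the $X_j$, and let $\mathcal W(x)=e^{-ix_n\Phi_n}\cdots e^{-ix_1\Phi_1}$. Then $\beta_x=\mathcal W(x)|0\rangle$ is a coherent state of amplitude $-iL^\dagger x$, and the apparatus undergoes the map

$$\rho\mapsto\sum_{x,y}I(x,y)P_x\rho P_y^\dagger,\qquad I(x,y)=\langle\beta_y|\beta_x\rangle=e^{-q[C_+]},\tag{S1}$$

where

$$q[V]=(x-y)^{\mathsf T}(Vx-\bar Vy).$$

Adding an imaginary diagonal to $V$ only inserts unitaries generated by the $X_j^2$.

**Lemma S1.** *Let $g>0$ and $0\le\theta\le1$. Let $L$ be any operator into $\mathbb C^n$ with $LL^\dagger\le C+g$. Suppose that $V=LM+\bar LM'+(\mathrm{Re}\,L\mu L^{\mathsf T})_+$ is lower triangular, $\mu=\mu^{\mathsf T}$, and*

$$\|M\|^2\le g,\qquad\|M'\|_2^2\le g\theta,\qquad\|\mu\|_2^2\le\theta .$$

*For complex $|s|\le1/8$, replace $I$ in (S1) by $I_s=e^{-q[C_+]-sq[V]}$. For a bounded protocol, the resulting map increases trace norms by a factor of at most $e^{3gn+2\theta}$. For commuting, possibly unbounded $X_j$ and a pure input, the output has trace norm at most $e^{2\theta}\,\mathbb E\,e^{3g|x|^2}$.*

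*Proof.* After absorbing a contraction into $M,M',\mu$, we may take $L=(C+g)^{1/2}$. Put

$$z=x-y,\quad D=LM+\bar LM',\quad N=L\mu L^{\mathsf T},\quad P=M'M'^\dagger/g,\quad S=\tfrac18\mathrm{Re}(\bar LPL^{\mathsf T}).$$

Then $\mathrm{Tr}P\le\theta$ and $S\ge\bar LPL^{\mathsf T}/16$. Let $I_\circ$ be the influence functional of covariance $(C+g)/4$. We have

$$I_s=e^{g|z|^2/2}\cdot\underbrace{I_\circ e^{-z^{\mathsf T}Sz/2-sq[D]}}_{F_1}\cdot\underbrace{I_\circ e^{-sz^{\mathsf T}Nz/4}}_{F_2}\cdot\underbrace{I_\circ e^{-sz^{\mathsf T}\bar Nz/4}}_{F_3}\cdot\underbrace{I_\circ e^{z^{\mathsf T}Sz/2}}_{F_4}.$$

*The factors $F_2,F_3,F_4$.* For an environment with factor $L/2$, the operator $\mathcal W(y)^\dagger\mathcal W(x)$ is a phase times the displacement by $-iL^\dagger z/2$. Starting this environment in the operator $|\zeta_s\rangle\langle0|$, with $\zeta_s=\exp(s\sum\mu_{jk}a_j^\dagger a_k^\dagger)|0\rangle$, produces $F_2$. Starting it in $|0\rangle\langle\zeta_{\bar s}|$ produces $F_3$. Moreover,

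$$\|\zeta_s\|=\det(1-4|s|^2\mu^\dagger\mu)^{-1/4}\le e^{\theta/32}.$$

For $0\le\nu<1/2$, the one-mode operator $(1-\nu)^{-1}\sum_k\big(\tfrac{-\nu}{1-\nu}\big)^k|k\rangle\langle k|$ is the thermal state continued to occupation $-\nu$. Its trace norm is $(1-2\nu)^{-1}$. Its characteristic function at displacement $\alpha$ is $e^{\nu|\alpha|^2}$ times that of the vacuum. A product of these operators, with $\nu$ running over the eigenvalues of $P/4$, produces $F_4$ and has trace norm at most $e^\theta$.

These three factors therefore amount to adding three environments to the apparatus, in an initial operator of trace norm at most $e^{2\theta}$.

*The factor $F_1$.* Put $A=(C+g)/4+S$, $V_1=A_++sD$ and $V_2=A_++\bar sD$. Then $F_1=\exp[-z^{\mathsf T}(V_1x-\bar V_2y)]$. Consider the $2\times2$ block matrix whose $(k,i)$ block is $V_i+V_k^\dagger+g\delta_{ik}$. With $f=f_1+f_2$, its quadratic form is

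$$\langle f,Af\rangle+2\mathrm{Re}\langle f,D(sf_1+\bar sf_2)\rangle+g(|f_1|^2+|f_2|^2).$$

This is nonnegative, because $40|s|^2\le1$ and

$$|D^\dagger f|\le\sqrt g\,|L^\dagger f|+4\sqrt{g\langle f,Sf\rangle}\le\sqrt{20g\langle f,Af\rangle}.$$

We can thus write the blocks as $Z_k^\dagger Z_i$. Using exponential vectors, which satisfy $\langle\mathrm{Exp}\,u|\mathrm{Exp}\,v\rangle=e^{\langle u,v\rangle}$, define

$$\beta_x^{i}=e^{-x^{\mathsf T}V_ix-g|x|^2/2}\,\mathrm{Exp}(Z_ix).$$

Then

$$F_1=e^{g(|x|^2+|y|^2)/2}\langle\beta_y^2|\beta_x^1\rangle,\qquad\langle\beta_y^i|\beta_x^i\rangle=e^{-q[V_i+g/2]} .$$

Up to the diagonal unitaries noted above, the last expression is the influence functional of a physical environment, with covariance $Z_i^\dagger Z_i$. Hence $\psi\mapsto\sum_xP_x\psi\otimes\beta^i_x$ is an isometry. It remains a contraction if contractions controlled by $x_j$ are inserted at step $j$.

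The remaining scalar factor is $\prod_je^{g(x_j^2+y_j^2-x_jy_j)}$. Its power series has total absolute coefficient at most $e^{3gn}$, and each monomial inserts contractions on the two sides of $\rho$. This proves the first bound.

For commuting $X_j$, write $e^{-gx\cdot y}=\langle\mathrm{Exp}(-\sqrt gy)|\mathrm{Exp}(\sqrt gx)\rangle$ instead. Each path then carries a vector of norm $e^{3g|x|^2/2}$, and different paths are orthogonal. This proves the second bound. ∎

The next lemma is an analytic variant of Glaeser's inequality [18].

**Lemma S2.** *Let $\pi(s)\in\mathbb C^N$ be analytic on $|s|\le r$ with $\|\pi(s)\|_1\le K$, and let it be a probability vector for real $s$. Put $\tau=\max_{s\in[-r,r]}\|\pi(s)-\pi(0)\|_1$. Then the Fisher information at $0$ is at most $K'\tau^c$, where $c>0$ is absolute and $K'$ depends only on $K$ and $r$.*

*Proof.* Rescale so that $r=1$. The two-constants theorem on each half disk gives $\|\pi(s)-\pi(0)\|_1\le K'\tau^c$ for $|s|\le1/2$. Write $\pi_i(s)=\sum_k\pi_{i,k}s^k$ and $b_i=16\sum_{k\ge1}4^{-k}|\pi_{i,k}|$. Cauchy's estimates give $\sum_ib_i\le16K'\tau^c$.

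For real $|s|\le1/4$ we have $0\le\pi_{i,0}+\pi_{i,1}s+b_is^2$. Since $|\pi_{i,1}|\le b_i/4$, we may take $s=-\pi_{i,1}/(2b_i)$ when $b_i>0$. This gives $\pi_{i,1}^2\le4b_i\pi_{i,0}$. Divide by $\pi_{i,0}$ and sum. ∎

## II. PROOF OF THE LOWER BOUND

Purify the operations inside a run of length $t$ and pass to the interaction picture. The Hamiltonian becomes $\sum_aE_a(\tau)\otimes B_a(\tau)$, where the $E_a(\tau)$ are piecewise continuous Hermitian involutions.

The reduced dynamics is given by the Dyson series with Wick's rule [11]. Substitute $C+s\Delta$ for the two-point function. The term of order $2k$ is bounded by $(\mathrm{const}\cdot t^2)^k/k!$, locally uniformly in $s$, so the series defines an entire family of maps $\mathcal E_s$.

We also use the following *averaging principle*. If the apparatus operators in the Hamiltonian stay bounded and converge weak-$*$ as functions of time, then the maps converge. Indeed, products of such functions at independent times converge weak-$*$, so each term of the dominated series converges.

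Divide the run into $n$ slots of length $h$. In slot $j$, keep only the coupling with $a\equiv j \pmod m$, freeze $E_a(\tau)$, and multiply it by $m$. The averaging principle recovers $\mathcal E_s$ as $h\to0$.

Let $\mathsf E:\mathbb C^n\to L^2$ send the $j$th basis vector to $m$ times the indicator of slot $j$ in component $a$. Thus $\mathsf E^\dagger\mathsf E=m^2h$. The approximating map is (S1), with $x_j,y_j=\pm1$ and

$$I_s=\exp\big(-q[(\mathsf E^\dagger C\mathsf E)_+]-s\,q[\mathsf E^\dagger\Delta_+\mathsf E]\big).$$

Imaginary diagonals play no role here, since $x_j^2=y_j^2$.

Let $T$ be the cost of the protocol, $T'=5m^2T$ and $\kappa>\mathcal D(T')$. Take a decomposition (3) at $(t,T')$ of value below $\kappa$ and compress it with $\mathsf E$. Compression commutes with taking the causal part of a real symmetric kernel. Lemma S1 therefore applies to $\mathsf E^\dagger\Delta_+\mathsf E/\kappa$, with factor $\mathsf E^\dagger L$, $g=m^2h/T'$ and $\theta=t/T'$. It gives

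$$\|\mathcal E_s\|_{1\to1}\le e^{(3m^2+2)t/T'}\le e^{t/T}\qquad\text{for }|s|\le\frac1{8\kappa}.$$

An instrument does not increase the sum of trace norms over its outcomes. By induction over the runs, the final output satisfies $\|\rho_s\|_1\le e$ on this disk. The Schwarz lemma, applied to $\rho_s-\rho_{-s}$, gives

$$\tfrac12\|\rho_{1/2}-\rho_{-1/2}\|_1\le4e\kappa .$$

This bound is trivial if $1/2$ lies outside the disk.

If $T'<T_*$, monotonicity gives $\mathcal D(T')\le\sqrt{T'/T_*}$. Part 1 of Theorem 1 follows, since $4e\sqrt5<25$. If $T'\ge T_*$, it holds trivially. ∎

## III. GAUSSIAN PROBES FROM A DUAL SOLUTION

For a matrix $w$, let $Y$ be real symmetric with $Y_{jk}=\mathrm{Re}\,w_{jk}$ for $j\ge k$. Put $R_w=\mathrm{Re}\,w^{\mathsf T}-Y$, which is strictly lower triangular.

**Proposition S3.** *Let $n$ be sufficiently large, $\alpha=(\log n)^{-3}$ and $c\le gn\le K$. Let $C=LL^\dagger$, with $L$ square, satisfy $g\le C\le Kn$. Let $\Delta$ be Hermitian with $C+s\Delta\ge0$ for $s\in[-r,r]$, where $c\le r\le1/8$. Assume that $\Delta_+$ has a decomposition as in Lemma S1 with $\theta=1$.*

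*Let $w=vu^\dagger$, where $v$ and $u$ are matrices with $n$ rows, and put*

$$\Gamma_0=\alpha+2\,\mathrm{Re}\,(uu^\dagger+vv^\dagger+R_wCR_w^{\mathsf T}).$$

*Suppose that*

$$p:=\mathrm{Re}\langle w,\Delta_+\rangle\ge c\alpha,\quad\|L^\dagger v\|_2^2\le\alpha,\quad\|L^{\mathsf T}YL\|_2\le2\alpha,\quad(\Gamma_0)_{jj}\le K\alpha\log n.$$

*Then, for some $s\in[-r,r]$, a bounded protocol distinguishes $C$ from $C+s\Delta$ with total variation distance at least $(\log n)^{-K'}$, for a constant $K'$.*

*Proof.*

**Step 1: probes with prescribed correlations.** For Hermitian $\Gamma$, let $R(\Gamma)$ be the strictly lower triangular part of $2\,\mathrm{Im}\,\Gamma$. Suppose that $\Gamma\ge RCR^{\mathsf T}$, where $R=R(\Gamma)$. We construct a probe whose covariance, including the bath's back-action, is $\Gamma$. This is analogous to closed-loop parametrization in control theory [19].

Put $\chi=R(C)$ and $G=(1+R\chi)^{-1}$. As coupling operators, use linear fields $X^f_j$ of $n$ probe oscillators with vacuum covariance

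$$\Gamma^f=G(\Gamma-RCR^{\mathsf T})G^{\mathsf T}.$$

Since $2\,\mathrm{Im}\,\Gamma=R-R^{\mathsf T}$ and $2\,\mathrm{Im}\,C=\chi-\chi^{\mathsf T}$, we get $2\,\mathrm{Im}\,\Gamma^f=GR-(GR)^{\mathsf T}$. Hence $R(\Gamma^f)=GR$.

Let $X_j$ and $B_j$ be the Heisenberg versions of $X_j^f$ and $\Phi_j$ at step $j$. The commutation relations give $X=X^f+GRB$ and $B=\Phi+\chi X$. As $1-GR\chi=G$,

$$X=G^{-1}X^f+R\Phi,\qquad\langle X_jX_k\rangle=\Gamma_{jk}.$$

Put $\xi=i(L^\dagger)^{-1}a$. Then $\xi\beta_x=x\beta_x$, the final Heisenberg version of $\xi$ is $\xi+X$, and $\langle\xi_jX_k\rangle=iR_{kj}$.

We apply this construction to

$$\Gamma_\lambda=\Gamma_0+\lambda\dot\Gamma,\qquad\dot\Gamma=(\bar w-w^{\mathsf T})/2i,\qquad-1\le\lambda\le1 .$$

Here $R(\dot\Gamma)=R_w$ and $\pm\dot\Gamma\le\mathrm{Re}(uu^\dagger+vv^\dagger)$, so the required inequality holds. Let $\Psi_\lambda$ be the final pure Gaussian state of probe and bath. At $\lambda=0$, the $X_j$ commute with one another and with $\xi$.

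**Step 2: quadratic bath operators.** For symmetric matrices $A,A'$ and any matrix $H$, let

$$Q=\sum_{j,k}\big(A_{jk}\xi_j\xi_k+A'_{jk}\xi_j^\dagger\xi_k^\dagger+H_{jk}\xi_j^\dagger\xi_k\big).$$

Its symbol $\langle\beta_y|Q|\beta_x\rangle/\langle\beta_y|\beta_x\rangle$ is $x^{\mathsf T}Ax+y^{\mathsf T}A'y+y^{\mathsf T}Hx$. Let $Q_\Delta$ be the Hermitian operator with symbol $-q[\Delta_+]$. By (S1), for a bounded or commuting protocol with final state $\Psi$ and any bounded apparatus operator $O$,

$$\partial_s\langle O\rangle_{C+s\Delta}\big|_{s=0}=\langle\Psi|OQ_\Delta|\Psi\rangle.\tag{S2}$$

Write $\|Q\|_{(\lambda)}=\|(Q-\langle Q\rangle_\lambda)\Psi_\lambda\|$. In the Heisenberg picture, this is the norm of a fixed symmetric two-tensor in the one-particle vectors $X_j|0\rangle$ and $\xi_k^\dagger|0\rangle$. Their Gram matrix is affine in $\lambda$ and nonnegative at $\lambda=\pm1$. It therefore lies between $1-|\lambda|$ and $1+|\lambda|$ times its value at $0$, which gives

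$$(1-|\lambda|)\|Q\|_{(0)}\le\|Q\|_{(\lambda)}\le(1+|\lambda|)\|Q\|_{(0)}.\tag{S3}$$

At $\lambda=0$, the components with one and two bath quanta give

$$\|Q\|_{(0)}^2\ge\|L^{-1}(2A'+H)\Gamma_0^{1/2}\|_2^2+2\|L^{-1}A'(L^{\mathsf T})^{-1}\|_2^2 .$$

Define the complex linear functional

$$\Lambda(Q)=\langle w,2A'+H\rangle-2\,\mathrm{Tr}(YA').$$

We claim that

$$|\Lambda(Q)|\le2\sqrt\alpha\,\|Q\|_{(0)},\qquad\Lambda(Q_\Delta)=2p,\qquad\partial_\lambda\langle Q\rangle_\lambda=\mathrm{Im}\,\Lambda(Q)\ \text{ if }Q=Q^\dagger.\tag{S4}$$

The first claim follows from Cauchy–Schwarz, the hypotheses on $v$ and $Y$, and $\Gamma_0\ge uu^\dagger$.

For the second, the coefficients of $Q_\Delta$ satisfy $2A'+H=\Delta_+-\bar\Delta_+$ and $-2\,\mathrm{Tr}(YA')=\sum(w+\bar w)_{jk}(\bar\Delta_+)_{jk}$. The two contributions add up to $2\,\mathrm{Re}\langle w,\Delta_+\rangle$.

For the third, let $\Gamma^>$ be the symmetric matrix that agrees with $\Gamma$ on $j\ge k$. For Hermitian $Q$ we have $A'=\bar A$ and $H=H^\dagger$, and Step 1 gives

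$$\langle Q\rangle=2\,\mathrm{Re}\sum A_{jk}\Gamma^>_{jk}+\sum H_{jk}\Gamma_{jk}.$$

Now use $2\dot\Gamma^>=i(w+w^{\mathsf T}-2Y)$ and $\sum H_{jk}\dot\Gamma_{jk}=\mathrm{Im}\langle w,H\rangle$.

**Step 3: the bath barely distinguishes the probes.** Applied to $\Psi_0$, the $2n$ bath quadratures give linearly independent vectors. Indeed, in the Heisenberg picture they span the vectors $X_j|0\rangle$ and $\xi_k^\dagger|0\rangle$, and $\Gamma_0>0$. By the Gram matrix comparison, the reduced bath states are faithful for $|\lambda|<1$.

For a family of faithful centered Gaussian states, the symmetric logarithmic derivative is quadratic [20]. The quantum Fisher information in $\lambda$ is therefore

$$\mathcal F_\lambda=\sup_{Q=Q^\dagger}\frac{(\partial_\lambda\langle Q\rangle_\lambda)^2}{\|Q\|_{(\lambda)}^2}\le16\alpha\qquad(0\le\lambda\le\tfrac12),$$

by (S3) and (S4). The Bures angle between the bath states at $0$ and $1/2$ is at most $\frac12\int_0^{1/2}\sqrt{\mathcal F_\lambda}\,d\lambda\le\sqrt\alpha$ [21]. Uhlmann's theorem gives a contraction $U$ on the probe with

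$$f:=\langle\Psi_0|U|\Psi_{1/2}\rangle\ge\tfrac12 .$$

**Step 4: making the probes bounded.** Replace each $X^f_j$ by its clipping to $[-1,1]$, rounded to a sufficiently fine finite grid. In the unclipped evolution, this observable is Gaussian at step $j$, with variance $(\Gamma_\lambda)_{jj}\le K/\log^2n$. Telescoping over the steps shows that $\Psi_\lambda$ changes by at most $e^{-c\log^2n}$. At $\lambda=0$ the couplings are conserved, so the same bound holds for every physical environment.

**Step 5: two cases.** Put $\eta=p/20$. Following the purification method [22], we ask whether the perturbation is nearly a unitary on the bath alone.

*Case A: $\|Q_\Delta-iQ\|_{(0)}>\eta$ for every Hermitian $Q$.*

The $2n$ probe quadratures also give independent vectors when applied to $\Psi_0$. Indeed, the momenta conjugate to $X$ are shifted by $-\Phi-\chi X$, and $L$ is invertible. Consider the two real spaces

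$$\{i(Q-\langle Q\rangle)\Psi_0\},\qquad\{(O-\langle O\rangle)\Psi_0\},$$

where $Q$ and $O$ range over Hermitian quadratic operators of the bath and of the probe. By independence, each has dimension $n(2n+1)$. They are orthogonal for the real inner product, because $O$ and $Q$ commute. Together they therefore fill the two-particle space over $\Psi_0$, which has real dimension $2n(2n+1)$.

Hence some centered $O$ of variance $1$ satisfies $\langle\Psi_0|OQ_\Delta|\Psi_0\rangle>\eta$. By (S2), a sufficiently fine finite binning of the measurement of $O$ has Fisher information in $s$ at least $\eta^2/2$.

Since $g\,\mathrm{Tr}\,\Gamma_0$ is small, $\mathbb E\,e^{3g|x|^2}\le2$. The second bound of Lemma S1 and Lemma S2 now give total variation distance at least $c\eta^K$ at some $s\in[-r,r]$. The clipping of Step 4 changes this negligibly.

*Case B: $Z=Q_\Delta-iQ$ satisfies $\|Z\|_{(0)}\le\eta$ for some Hermitian $Q$.*

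Taking the real part of $\Lambda(Z)$ and using (S4) gives $|\mathrm{Im}\,\Lambda(Q)|\ge2p-\eta$. Thus $|\langle Q\rangle_{1/2}-\langle Q\rangle_0|\ge p-\eta/2$.

Write $2Q_\Delta=Z+Z^\dagger$, and let $Z$ act on the ket and $Z^\dagger$ on the bra. By (S3),

$$\Big|2\langle\Psi_0|UQ_\Delta|\Psi_{1/2}\rangle-f\big(\langle Z\rangle_{1/2}+\overline{\langle Z\rangle_0}\big)\Big|\le\tfrac52\eta .$$

The imaginary part of the inner bracket is $\langle Q\rangle_0-\langle Q\rangle_{1/2}$. Hence $|\langle\Psi_0|UQ_\Delta|\Psi_{1/2}\rangle|\ge p/6$.

Both $\|Q_\Delta\Psi_{1/2}\|$ and $\|Q_\Delta\Psi_0^{\rm clip}\|$ are polynomial in $n$. The first bound follows from Step 2. The second holds because the clipped bath state is a mixture of states $\beta_x$ with $|x_j|\le1$. The matrix element therefore stays above $p/12$ after both probes are clipped.

Let a qubit in $|+\rangle$ select one of the two clipped probes. Perform the two-outcome measurement whose mean is $e^{i\phi}|0\rangle\langle1|\otimes U+\mathrm{h.c.}$ By (S2), for suitable $\phi$ its Fisher information is at least $(p/12)^2$. Lemmas S1 and S2 again give the conclusion. ∎

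## IV. PROOF OF THE UPPER BOUND

Put $T=2T_*$ and choose $t\le T$ with $d(t,T)\ge1/2$. By absorption, $t\ge1/(4mT)$. Set

$$W=\lceil T/t\rceil,\quad\ell=\lceil\log(2+T)\rceil,\quad k_0=\ell\lceil(2+T)^{K_0}\rceil,\quad h=t/k_0,\quad g=\frac h{m^2T},$$

where $K_0$ is a large constant chosen last.

**Discretization.** A window of $k$ cells has $km$ steps, indexed lexicographically by $(i,a)$. Let $\mathsf C$ have entries $(h/m)^2C_{ab}((i-i')h)$, define $\mathsf D$ from $\Delta$ in the same way, and put $\mathsf L=(\mathsf C+g)^{1/2}$. Let $d_k$ be the minimum of

$$g^{-1/2}\|M\|+(W/g)^{1/2}\|M'\|_2+W^{1/2}\|\mu\|_2$$

over decompositions of $\mathsf D_+$ of the form (3).

We first show that $d_{k_0}\ge c$. Let $\mathsf E$ send the basis vector $(i,a)$ to $m/h$ times the indicator of cell $i$ in component $a$. By the Lipschitz bound, $\|\mathsf E\mathsf C\mathsf E^\dagger-C\|=O(th)\le1/T$. Hence $\mathsf E\mathsf L=LO$ for an operator with $\|O\|\le\sqrt2$.

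Conjugating an optimal discrete decomposition by $\mathsf E$ gives a decomposition (3) of value at most $2d_{k_0}$, with two remainders:

* The operator $\Delta_+-\mathsf E\mathsf D_+\mathsf E^\dagger$ has norm $O(h(1+t))$.
* For $\mathsf N=\mathsf L\mu\mathsf L^{\mathsf T}$, the discrete and continuous causal parts of $\mathrm{Re}\,\mathsf N$ differ only inside diagonal cells. Since $|\mathsf N_{jk}|\le\|\mu\|(h^2+g)$, the difference has norm $O(\|\mu\|/T)$.

Absorbing both gives $1/2\le Kd_{k_0}+KhT(1+T)$. Thus $d_{k_0}\ge c$.

**Choosing the window.** Absorption also gives $d_k\le KT^2$ for $k\le2k_0$. Among the lengths $k_i=k_0(1+i/\ell)$, $0\le i\le\ell$, some consecutive ratio $d_{k_{i+1}}/d_{k_i}$ is therefore at most a suitable constant $K_1>1$. Take the first such pair and call it $(k,k')$. Then $d_k\ge c$ and $d_{k'}\le\kappa:=K_1d_k$.

Consider $W$ runs of $k'$ cells each. This is a pulsed model with $n=Wk'm$ steps, and $1/m\le gn\le4/m$. Give it covariance $\bigoplus(\mathsf C+g)$ and perturbation $\bigoplus\mathsf D/\kappa$. The perturbation has a decomposition as in Lemma S1 with $\theta=1$. We may take $r=\min(1/8,\kappa/2)$.

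**Spreading the dual solution.** Finite-dimensional duality gives a matrix $w$ on $k$ cells with $\mathrm{Re}\langle w,\mathsf D_+\rangle=d_k$ and

$$\|\mathsf L^\dagger w\|_1\le g^{-1/2},\qquad\|\mathsf L^{\mathsf T}w\|_2\le(W/g)^{1/2},\qquad\|\mathsf L^{\mathsf T}Y\mathsf L\|_2\le2W^{1/2}.$$

A singular value decomposition gives $w=vu^\dagger$ with $\|\mathsf L^\dagger v\|_2\le1$ and $\|u\|_2^2,\|v\|_2^2\le1/g$. The three constraints together also give

$$\|R_w\mathsf L\|_2\le\tfrac12\|w^\dagger\mathsf L\|_2+\tfrac12\|w^{\mathsf T}\mathsf L\|_2+\|Y\mathsf L\|_2\le3(W/g)^{1/2}.$$

We can place $w$ in any of the $W$ runs, at any of $k_0/\ell$ shifts by whole cells. Let $\hat w$ be $\alpha$ times the average over these placements. Factor it as $\hat v\hat u^\dagger$ by concatenating the placed copies of $v$ and $u$ with equal weights.

By stationarity, $\hat w$ has pairing $p=\alpha/K_1$ and satisfies $\|L^\dagger\hat v\|_2^2\le\alpha$. Convexity within each run and orthogonality between runs give $\|L^{\mathsf T}\hat YL\|_2\le2\alpha$.

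Different shifts contribute different diagonal entries to a given position. Hence every diagonal entry of $\hat u\hat u^\dagger$ and $\hat v\hat v^\dagger$ is at most $\alpha\ell/(gWk_0)$. By convexity, every diagonal entry of $R_{\hat w}CR_{\hat w}^{\mathsf T}$ is at most $9\alpha^2\ell/(gWk_0)$. Since $gWk_0\ge1/m^2$ and $\ell\le\log n$, Proposition S3 applies. Let $s$ be the value it provides.

**Producing the two covariances.** Put $\sigma=|s|/\kappa\le1/2$. After exchanging the hypotheses if necessary, assume $s>0$. The unknown covariance in each run is $\mathsf C\mp\mathsf D/2$. Couple to it through $\sqrt\sigma X_j$. Also couple $X_j$ to an environment simulated in the memory, with the known covariance

$$(1-2\sigma)\mathsf C+\sigma(\mathsf C+\mathsf D/2)+g\ge0 .$$

The total covariances are $\mathsf C+g$ and $\mathsf C+g+\sigma\mathsf D$, as required. Only finitely many vectors occur in a bounded protocol, so a finite memory suffices.

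**Implementation with the spins.** Give step $j=(i,a)$ a slot of length $h/m$, and prepare the spins in a $+1$ eigenstate of $E_a$. Rapidly conjugate by all Pauli strings that commute with $E_a$. As in the reshaping of [1,2], this removes all other nonidentity strings from (1).

Conditioned on the eigenvalue $x$ of $\sqrt\sigma X_j$, reverse the sign of $E_a$ for a fraction $(1-x)/2$ of the time. By the averaging principle, this realizes $\sqrt\sigma X_j\otimes B_a$ to any desired accuracy, up to a known phase that we undo.

The resulting influence functional contains slot integrals of the true correlation function. These differ from the pulsed entries by $O(h^3)$. The difference is a lower triangular matrix, block diagonal over runs, of norm $O(Th^2)=O(T^2h)\,g$. Apply Lemma S1 with $L=\sqrt g$ and $\theta=0$, followed by the Schwarz lemma. The output changes by $O(T^2h)$.

We have $\log n=O(K_0\log(2+T))$. For large $K_0$, the error is therefore less than half of the advantage in Proposition S3. One trial costs $Wk'h\le4T$. Repeating it $K\log^K(2+T_*)\log(1/\delta)$ times proves part 2 of Theorem 1. ∎

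## V. FROM DISCRIMINATION TO ESTIMATION

We prove Corollary 2. An estimator with root-mean-square error $\epsilon$ distinguishes two parameters at distance $4\epsilon$ with error probability at most $1/4$. Part 1 of Theorem 1 gives the lower bound.

For the upper bound, suppose that $\vartheta$ is known to lie in a ball of radius $r$. Take a net of the admissible parameters in this ball, with mesh $r/\mathrm{polylog}(1/r)$. It has polylogarithmically many points. For each pair of net points at distance at least $r/4$, use the test from part 2 with error probability $0.1$. Each test costs $\tilde O(r^{-\gamma})$.

Let $\vartheta_0$ be the net point nearest to $\vartheta$. By part 1, the mesh can be chosen so that every test has output distributions within $0.1$ under $\vartheta$ and $\vartheta_0$. Thus $\vartheta_0$ wins each of its tests with probability at least $0.8$.

Take majorities over $O(\log(1/\epsilon))$ repetitions. With probability at least $1-\epsilon^3$, the point $\vartheta_0$ is unbeaten, and then every unbeaten point is within $r/2$ of $\vartheta$. Halving the radius $O(\log(1/\epsilon))$ times gives the claim. ∎

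## VI. DERIVATION OF THE SPECTRUM LEARNING RATES

We prove Theorem 3 by bounding $\mathcal D(T)$ for large $T$. Triangular truncation has norm $O(p)$ on the Schatten class $S_p$ for $2\le p<\infty$ [23]. Optimizing over $p$ gives

$$\|A\|\le a,\quad\|A\|_1\le a'\quad\Longrightarrow\quad\|A_+\|\lesssim a\log(2+a'/a).\tag{S5}$$

If $w$ is a real or imaginary multiple of a real kernel, the second constraint in (4) follows from the first. For $w\propto ivu^{\mathsf T}$ with real functions $v$ and $u$, we also have $Y=0$. Hence

$$d(T,T)\ge\frac{\sqrt T\,|\langle v,(\mathrm{Im}\,\Delta)_+u\rangle|}{\|u\|\,\|Lv\|}.\tag{S6}$$

Our assumptions make the spectrum of $C$ bounded, so $\|C\|\lesssim\min(1,t)$.

**Coupling strength.** Here $\|\Delta\|\lesssim\epsilon$ and $\|\Delta\|_1\lesssim\epsilon t$. Absorption and (S5) give $\mathcal D(T)\lesssim\epsilon T\log T$.

For the converse, take $u=v=\cos\nu\tau$ with $\nu=2\omega_c$. The Fourier transform of $v$ is bounded on $[-\omega_c,\omega_c]$ uniformly in $T$, so $\|Lv\|=O(1)$. Direct integration gives

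$$[(\mathrm{Im}\,\Delta)_+u](\tau)=\epsilon\int J(\omega)\frac{\omega(\cos\nu\tau-\cos\omega\tau)}{\nu^2-\omega^2}\,d\omega .$$

Its pairing with $v$ is of order $\epsilon T$. By (S6), $\mathcal D(T)\gtrsim\epsilon T$.

**Temperature.** Now $\Delta$ is real, $|\Delta(0)|\asymp\epsilon$ and $\|\Delta\|_1\lesssim\epsilon t$. We have

$$|\beta\,\partial_\beta n_\beta|=\beta\omega\,n_\beta(n_\beta+1)\le\sqrt{n_\beta(n_\beta+1)}.$$

The two occupations therefore differ by at most $2\epsilon\sqrt{\bar n(\bar n+1)}$, where $\bar n$ is their mean. Cauchy–Schwarz in frequency gives

$$|\langle f,\Delta\bar f'\rangle|\lesssim\epsilon\,\langle f,Cf\rangle^{1/2}\langle f',Cf'\rangle^{1/2}.$$

Thus $\Delta=L\mu_0L^{\mathsf T}$ with $\mu_0$ symmetric and $\|\mu_0\|\lesssim\epsilon$.

Let $\Pi$ project onto the eigenvalues of $C$ that are at most $\lambda=T^{-1/3}$. Since $\mathrm{Tr}\,C\lesssim t$, the operator $\mu=\mu_0-\Pi\mu_0\Pi^{\mathsf T}$ has rank $O(t/\lambda)$. It contributes $O(\epsilon\sqrt{T/\lambda})$ to (2).

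The remainder $\mathrm{Re}(\Pi\Delta\Pi^{\mathsf T})$ has norm $O(\epsilon\lambda)$ and trace norm $O(\epsilon t)$. By (S5), absorbing its causal part costs $O(\epsilon T\lambda\log T)$. Hence $\mathcal D(T)\lesssim\epsilon T^{2/3}\log T$.

For the converse, take

$$t=T^{-1/3},\qquad u=1,\qquad v=\mathrm{sign}(\tau-t/2),\qquad w=\pm c\,(T/t)\,vu^{\mathsf T}.$$

Since $\int v=0$, we have $\|Lv\|^2\lesssim t^4+t/T\lesssim t^4$. Thus $\|Lw\|_1\lesssim c\sqrt T$. Also

$$\|L^{\mathsf T}YL\|_2\le\|L\|^2\|Y\|_2\lesssim ctT=c\sqrt{T/t}.$$

So (4) holds for small $c$. The pairing is $\pm c(T/t)\,[\Delta(0)t^2/4+O(\epsilon t^3)]$, which gives $\mathcal D(T)\gtrsim\epsilon T^{2/3}$.

The estimates for coupling strength and temperature are uniform on compact ranges of these parameters, as Corollary 2 requires.

**Fine structure.** Put $\tau_\epsilon=\epsilon^{-b}$. For $\omega>0$, let $f(\omega)=\varphi(\omega)(1+n_\beta)$ and $f(-\omega)=\varphi(\omega)n_\beta$. The transform $\hat f(\tau)=\int f(\omega)e^{-i\omega\tau}d\omega$ is a Schwartz function, and

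$$\Delta(\tau)=\tfrac\epsilon2\big[\hat f(\tau-\tau_\epsilon)+\hat f(\tau+\tau_\epsilon)\big].$$

The causal kernel $\Delta(\tau)1_{\tau>0}$ therefore equals $\frac\epsilon2\hat f(\tau-\tau_\epsilon)$ up to $O(\epsilon^3)$ in $L^1(\mathbb R)$.

Let $A$ be convolution with this main term. Its multiplier has modulus $\pi\epsilon|f|$, and the spectrum of $C$ is bounded below on the support of $f$. Thus $AA^\dagger\lesssim\epsilon^2C$, and this inequality survives compression to $[0,t]$. The main term is therefore $LM$ with $\|M\|\lesssim\epsilon$. Absorbing the rest gives $\mathcal D(T)\lesssim\epsilon\sqrt T+\epsilon^3T$.

For the converse, choose $\nu$ with $\varphi(\nu)\ne0$, and take $u=\cos\nu\tau$ and $v=\sin\nu(\tau-\tau_\epsilon)$. Then

$$(\mathrm{Im}\,\Delta)_+u=-\tfrac{\pi\epsilon}2\varphi(\nu)\,v+O(\epsilon^3)\qquad\text{for }\tau\ge2\tau_\epsilon,$$

and the left side is $O(\epsilon)$ at earlier times. Since $\|Lv\|\lesssim\sqrt T$, (S6) gives $\mathcal D(T)\gtrsim\epsilon\sqrt T$ for $T\gg\tau_\epsilon$.

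In the three cases, $T_*$ is thus $\tilde\Theta(\epsilon^{-1})$, $\tilde\Theta(\epsilon^{-3/2})$ and $\Theta(\epsilon^{-2})$. Theorem 1 completes the proof. ∎
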